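# What Does Unknown Aggregation Cost? Coarse Supervision for Arbitrary Predictor Classes and Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner can buy expensive fine labels, which report a vector of scores, or cheap coarse labels, which summarize the scores by an unknown rule. The best division of the budget has been determined for linear predictors and linear rules. We treat every learnable predictor class and every rule, nonlinear or random, that acts on Gaussian-perturbed scores. Under an identifiability condition, one policy with budget $B$ matches the minimax risk of an oracle that knows the rule and uses the best static design, up to factors $1+o(1)$ in budget and risk and an additive $\mathrm{polylog}(B)/B$. Without identifiability, the worst-case price for policies that choose the resolution before seeing the item is exactly a factor of two in budget. The proofs rest on a stability theorem for minimax risk whose constants do not depend on the class or the budget. For Sobolev classes we also find the exact risk constant and break-even condition, with a lower bound for sequential policies. A nonlinear rule can save a fraction of the budget arbitrarily close to one, whereas a linear rule on $K$ scores saves at most $1/K$.

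## 1 Introduction

An evaluator can grade a response on $K$ criteria or give it one overall score. The overall score costs less, but the predictor to be trained must output all $K$ criteria. Whoever pays for the annotation has to divide the budget between the two kinds of label, usually without knowing how the overall score is formed.

Xu, Jha, Singh and Wilder (2026) solved this problem when the predictor is linear in a fixed number of features and the overall score is a weighted average with unknown weights. They found that the unknown weights remove $K-1$ directions from those that coarse labels inform, and that the best mix can be learned at no further first-order cost. They also showed that the saving never exceeds a fraction $1/K$ of the budget.

Both linearity assumptions are restrictive. Predictors are often trees, kernel machines or networks. Evaluators penalize the weakest criterion, apply thresholds, and disagree with one another. The broader question is whether a learner can still extract the full value of coarse labels when the predictor class is arbitrary and the rule is unknown.

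The usual approach derives a formula for the risk, estimates the quantities in it, and optimizes. For a general class no such formula exists. Nor can an estimated rule simply stand in for the true one. A pilot using a small fraction of the budget leaves an error that the full sample can detect, so the two experiments need not be close in total variation.

We compare the two minimax risks without computing either. Exchanging one rule for a nearby one changes the mutual information by an amount that a few additional fine labels can repay. If those fine labels are deliberately made noisier, the information they add is almost exactly proportional to the Bayes risk. Together these facts turn a comparison of information into a comparison of risk, for every prior and hence for every class.

**Summary of Contributions.**

- **Unknown aggregation is nearly free for every learnable class.** Our main result, Theorem 8, gives one policy that competes with the known-rule oracle under an identifiability condition. The oracle may select items and resolutions jointly. The leading constant is one and the remainder is $(\log B)^{K+2}/B$. For general smooth families of rules on a finite scale, the remainder is the entropy rate for estimating the rule alone (Theorem 7), and this order cannot be improved in general (Proposition 6).
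- **The exact price of non-identifiability.** For a fixed design, adapting to the rule needs no identifiability (Theorem 5). Choosing the design does. Without it, doubling the budget suffices for item-blind policies, and no smaller factor does (Theorem 12).
- **A nonparametric cost frontier.** On Sobolev balls, coarse labels help exactly when the trace of their cost-adjusted Fisher information exceeds $K$. The largest possible saving is the average rank of that matrix divided by $K$ (Theorem 3 and Corollary 4). A weakest-criterion rule can have full rank.

The results are statistical. The general procedures use minimax estimators and are not computationally efficient.

## 2 Related Works

**Cost-aware supervision and design.** The two-resolution problem and the pilot-then-allocate architecture are taken from Xu et al. (2026), who list nonlinear aggregation, heterogeneous annotators, richer predictors and joint item selection as open directions. Their analysis, like multiresponse design (Sagnol, 2011) and multifidelity estimation (Peherstorfer et al., 2016), optimizes an explicit finite-dimensional variance.

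**Weak labels with flexible predictors.** Robinson et al. (2020) obtain faster rates from weak labels through a shared representation. Fotakis et al. (2021) learn from coarsened categorical labels. Su et al. (2026) give minimax rates, up to logarithms, for Hölder regression with calibrated pseudo-labels. These results concern orders of magnitude. At fixed prices, the allocation decision depends on leading constants.

**Comparison of experiments.** Asymptotic equivalence transfers exact risks between regression models under smoothness conditions on the target (Brown and Low, 1996; Grama and Nussbaum, 2002), and can fail without them (Brown and Zhang, 1998). Our method descends from channel universality in low-rank matrix estimation (Lesieur et al., 2015; Krzakala et al., 2016; Deshpande et al., 2017). That literature compares mutual information across channels and recovers estimation error by differentiation (Guo et al., 2005). We need a multiplicative version that holds for all priors, at every sample size, and with an unknown channel. Charging a nuisance by its entropy follows Yang and Barron (1999). The Sobolev calculation builds on Pinsker (1980), Efromovich and Pinsker (1996), and Gill and Levit (1995).

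## 3 Problem Setup

### 3.1 Problem Formulation

Items are drawn from a law $\mu$ on a standard Borel space $\mathcal X$. The target $f$ belongs to a class $\mathcal F$ of measurable maps from $\mathcal X$ into a closed set $\mathcal Z_0\subseteq\mathcal Z=[0,1]^K$. An item receives at most one label:
$$
Y^{\mathrm F}\sim\mathcal N(f(x),\sigma_{\mathrm F}^2I)\ \text{ at cost }c_{\mathrm F},
\qquad\text{or}\qquad
Y^{\mathrm C}\sim P_{f(x)}\ \text{ at cost }c_{\mathrm C}.
$$
The *rule* $P=(P_z)_{z\in\mathcal Z}$ is a dominated Markov kernel into $\mathbb R$. Labels are independent given the items. The learner knows $\mu$, $\mathcal F$, $\sigma_{\mathrm F}$ and the costs. A *policy* buys labels sequentially and returns an estimate $\hat f$. It is *blind* if it makes each purchase decision before seeing the item.

Fix $\bar a\ge1$. A *static design* is a pair $a=(a_{\mathrm F},a_{\mathrm C})$ of bounded nonnegative measurable functions on $\mathcal X$ with $a_{\mathrm C}\le\bar a$. At scale $B$ it labels two independent Poisson processes of items, with intensities $Ba_{\mathrm F}\mu/c_{\mathrm F}$ and $Ba_{\mathrm C}\mu/c_{\mathrm C}$. Its expected cost is $B\int(a_{\mathrm F}+a_{\mathrm C})\,d\mu$. The all-fine design is $\mathrm F=(1,0)$. Poisson counts are a convenience: passing to fixed counts costs $\epsilon B$ in budget and an exponentially small term in risk.

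The allowed designs form a *menu* $\mathcal A$. This is a convex, $L^2$-closed set containing $\mathrm F$, whose members satisfy $a_{\mathrm F},a_{\mathrm C}\le\bar a$ and $\int(a_{\mathrm F}+a_{\mathrm C})\,d\mu\le1$. The *item-aware menu* contains all such designs. The *blind menu* contains the constant ones.

### 3.2 Key Quantities

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(\mu)$ norm.

**Definition 1 (Oracle risk).** For data from design $a$ at scale $B$ with $P$ known, let
$$
R_P(B,a;\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2,
\qquad
R_P^\star(B;\mathcal F)=\inf_{a\in\mathcal A}R_P(B,a;\mathcal F).
$$
Put $\mathcal F(f,r)=\{f'\in\mathcal F:\|f'-f\|\le r\}$. The oracle for this subclass also knows a neighborhood of the truth.

**Definition 2 (Information distance).** For a finitely supported law $\nu$ on $\mathcal Z_0$, let $v(\nu)=\mathbb E_\nu|z-\mathbb Ez|^2$. Let $I_\nu(P)$ be the mutual information between $z\sim\nu$ and $Y\sim P_z$. Set
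$$
\Delta(P,P')=\sup_{\nu:\,v(\nu)>0}\frac{|I_\nu(P)-I_\nu(P')|}{v(\nu)}.
$$

### 3.3 Assumptions

**Assumption 1 (Rules).** The unknown rule belongs to one of two kinds of family.

- A *graded family* $\mathcal Q$ has labels on a fixed finite scale. It is a known compact subset of $C^1(\mathcal Z)$ whose members $q$ map $z$ to a strictly positive probability vector.
- The family of *perception rules* consists of all rules of the form
$$
Y^{\mathrm C}\sim Q(\,\cdot\mid z+\sigma_0\xi),\qquad \xi\sim\mathcal N(0,I_K),
$$
where $\sigma_0>0$ and the Markov kernel $Q$ are arbitrary and unknown.

Under a perception rule, the evaluator sees the scores with some noise and may then do anything with them. The kernel $Q$ may be discontinuous, and it may mix over a population of evaluators. The rule $w^\top z+\mathcal N(0,\sigma_{\mathrm C}^2)$ of Xu et al. is a special case, with $\sigma_0=\sigma_{\mathrm C}/|w|$.

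**Assumption 2 (Learnability).** $\mathcal F$ is compact in $L^2(\mu)$.

Apart from closedness, this is necessary for the all-fine minimax risk to tend to zero, by Fano's inequality. It requires no continuity or convexity.

**Assumption 3 (Identifiability).** If two rules of the family agree at $f(x)$ for $\mu$-almost every $x$, for some $f\in\mathcal F$, then they agree on $\mathcal Z_0$.

For perception rules, $z\mapsto P_z(E)$ is real analytic. Assumption 3 therefore holds if, for each $f\in\mathcal F$, the support of $f(x)$ has positive volume or equals $\mathcal Z_0$.

## 4 Static Allocation with Known Aggregation

We first show that the oracle risk depends stably on the rule. We then compute it for Sobolev classes.

### 4.1 Stability of the Fine-Prediction Risk

**Theorem 1 (Stability in the rule).** Let $c_0=c_{\mathrm C}/\{16\bar a\,c_{\mathrm F}(\sigma_{\mathrm F}^2+4K)\}$ and $\epsilon\in(0,1]$. If two rules satisfy $\Delta(P,P')\le c_0\epsilon^3$, then for every class $\mathcal F$, design $a$ and $B>0$,
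$$
R_P(B,a+\epsilon\mathrm F;\mathcal F)\le(1+\epsilon)\,R_{P'}(B,a;\mathcal F).
$$

None of Assumptions 1–3 is needed. The accuracy required of the rule does not depend on the budget or the class.

**Proof roadmap.** By the minimax theorem it suffices to compare Bayes risks under a finitely supported prior. Lemma 2 does this, in a form that will also cover unknown rules.

Let $\theta$ take finitely many values, with target $f_\theta$. For a law $\nu$ of $\theta$, put $V(\nu)=\mathbb E_\nu\|f_\theta-\mathbb E_\nu f_\theta\|^2$. Write $\operatorname{mmse}(\cdot)$ for the Bayes risk given the listed data.

A *stream* $(D_u)_{u\ge0}$ delivers conditionally i.i.d. observations at the times of a Poisson clock independent of $\theta$. Its *information rate* $i(\nu)$ is the clock rate times the mutual information between $\theta\sim\nu$ and one observation. A static design is a stream indexed by its scale.

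Let $E$ be the all-fine stream with Gaussian noise added to raise its variance to $\sigma^2=\sigma_{\mathrm F}^2+4K/\epsilon$, and set $\kappa=1/(2c_{\mathrm F}\sigma^2)$. Distinct streams are independent given $\theta$.

**Lemma 2 (From information to risk).** Let $S=S(\theta)$ take at most $N$ values. Suppose that streams $D,D'$ have rates satisfying
$$
|i(\nu)-i'(\nu)|\le\tfrac18\kappa\epsilon^2V(\nu)+\zeta \tag{1}
$$
for every $\nu$ supported on a level set of $S$. Then, under every prior,
$$
\operatorname{mmse}(D_B,E_{\epsilon B})\le(1+\epsilon)\operatorname{mmse}(D'_B,S)+\frac{3}{\kappa\epsilon}\Big(\zeta+\frac{\log N}{B}\Big).
$$

### 4.2 Cost-Optimal Resolution Mix

Let $P$ be a perception rule. Its Fisher information and the cost-adjusted version are
$$
J(z)=\sigma_0^{-2}\operatorname{Cov}_z\big(\mathbb E_z[\xi\mid Y^{\mathrm C}]\big),
\qquad
\Lambda(z)=\frac{c_{\mathrm F}\sigma_{\mathrm F}^2}{c_{\mathrm C}}J(z).
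$$
Take $\mu$ uniform on the torus $\mathbb T^d$ and $\mathcal Z_0=\mathcal Z$. Fix a continuous $f_0:\mathbb T^d\to(0,1)^K$ and $s,L>0$. With $\|h\|_s^2=\sum_{k\in\mathbb Z^d}|k|^{2s}|\hat h(k)|^2$, define for small $r$
$$
\mathcal S_r=\{f_0+h:\ \|h\|_s\le L,\ \|h\|_\infty\le r\}.
$$
The information per unit budget and the design objective are
$$
\mathcal I_a(x)=\frac{a_{\mathrm F}(x)I+a_{\mathrm C}(x)\Lambda(f_0(x))}{c_{\mathrm F}\sigma_{\mathrm F}^2},
\qquad
\Phi(a)=\int\operatorname{tr}\mathcal I_a^{-1},
\qquad
\Phi^\star=\inf_{a\in\mathcal A}\Phi(a).
$$
Let $\alpha=2s/(2s+d)$ and $b_2=\int_{\mathbb R^d}(1-|u|^s)_+^2\,du$. Pinsker's constant $\mathsf p$ is defined by $\min_{N>0}\{L^2N^{-2s}+tb_2N^d\}=\mathsf p\,t^\alpha$.

A sequential policy is *admissible* at budget $B$ if, under each $f$, its expected spending has density $Ba$ with respect to $\mu$ for some $a\in\mathcal A$. We also require its number of queries to be bounded given its internal randomness. Every blind policy that spends at most $B$ is admissible for the blind menu.

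**Theorem 3 (Sobolev frontier).** We have
$$
\lim_{r\downarrow0}\limsup_{B\to\infty}B^\alpha R_P^\star(B;\mathcal S_r)\le\mathsf p\,(\Phi^\star)^\alpha.
$$
For every small $r>0$,
$$
\liminf_{B\to\infty}B^\alpha\inf\sup_{f\in\mathcal S_r}\mathbb E\|\hat f-f\|^2\ge\mathsf p\,(\Phi^\star)^\alpha,
$$
where the infimum is over admissible policies that know $P$.

### 4.3 Value of Coarse Supervision

The leading risk is a function of $\Phi^\star/B$. The fraction of the all-fine budget that can be saved is therefore $1-\Phi^\star/(Kc_{\mathrm F}\sigma_{\mathrm F}^2)$. For $\eta\in[0,1]$ put
$$
\psi(\eta,x)=\operatorname{tr}\{(1-\eta)I+\eta\Lambda(f_0(x))\}^{-1}.
$$

**Corollary 4 (Break-even boundary and ceiling).**

1. For the blind menu, $\Phi^\star=c_{\mathrm F}\sigma_{\mathrm F}^2\inf_\eta\int\psi(\eta,x)\,dx$. The saving is positive if and only if $\int\operatorname{tr}\Lambda(f_0)>K$.
2. For the item-aware menu with $\bar a^2\ge\sup_z\|\Lambda(z)\|_{\mathrm{op}}$, we have $\Phi^\star=c_{\mathrm F}\sigma_{\mathrm F}^2\big(\int\min_\eta\psi(\eta,x)^{1/2}dx\big)^2$. Coarse labels strictly help at $x$ if and only if $\operatorname{tr}\Lambda(f_0(x))>K$.
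3. As $c_{\mathrm C}\downarrow0$, the blind saving increases to $K^{-1}\int\operatorname{rank}J(f_0)$.

*Proof.* The function $\psi$ is convex in $\eta$, with derivative $K-\operatorname{tr}\Lambda$ at zero. This gives both thresholds.

For part 2, write $a(x)=m(x)(1-\eta(x),\eta(x))$ and minimize over $\eta(x)$. By Cauchy–Schwarz, the best $m$ is proportional to $\min_\eta\psi^{1/2}$. It respects the cap because $K/\bar a^2\le\min_\eta\psi\le K$.

For part 3, we always have $\psi\ge K-\operatorname{rank}J$. For fixed $\eta\in(0,1)$, $\psi$ converges boundedly to $(K-\operatorname{rank}J)/(1-\eta)$. Let $\eta\downarrow0$. ∎

For a linear rule, $J=ww^\top/\sigma_{\mathrm C}^2$, and we recover the known-weight threshold and the $1/K$ ceiling of Xu et al.

If the coarse label summarizes an unseen fine label, so that $\sigma_0=\sigma_{\mathrm F}$, the threshold has a simple reading. Coarse labels help exactly when the fraction of the fine label's noise variance that they explain exceeds $c_{\mathrm C}/c_{\mathrm F}$.

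A scalar label can have full rank. Take $Y^{\mathrm C}=\min_k b_k(z_k+\sigma_0\xi_k)$ with distinct $b_k>0$. If $h^\top J(z)h=0$, the derivative of $\log P_z(Y^{\mathrm C}>y)$ in direction $h$ vanishes for all $y$. Thus
$$
\sum_kh_kH\big((y/b_k-z_k)/\sigma_0\big)=0,
$$
where $H$ is the standard normal hazard function. The terms have distinct Gaussian decay rates as $y\to-\infty$, so $h=0$. For this rule the saving tends to one as $c_{\mathrm C}\downarrow0$.

## 5 Unknown Aggregation and Adaptation

We return to arbitrary classes. We first fix the design and measure the cost of not knowing the rule, and then let the learner choose the design.

### 5.1 Unknown Aggregation: Static Benchmark

For a graded family, let $N(\rho)$ be the least number of sets of sup-norm diameter at most $\rho$ that cover $\mathcal Q$. Define its entropy rate
$$
\Gamma(B)=\inf_{\rho>0}\Big\{\rho^2+\frac{\log(2N(\rho))}{B}\Big\}.
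$$
This is $O(\log B/B)$ for smooth parametric families. It is $O(B^{-2t/(2t+K)})$ for rules with $t$ bounded derivatives (Kolmogorov and Tikhomirov, 1959).

**Theorem 5 (Price of an unknown rule).** For a graded family and $\epsilon\in(0,1]$ there is a constant $C$ with the following property. For every class $\mathcal F$, design $a$ and $B\ge1$, some estimator based on $a+\epsilon\mathrm F$ satisfies
$$
\mathbb E_{f,q}\|\hat f-f\|^2\le(1+\epsilon)R_q(B,a;\mathcal F)+C\,\Gamma(B)
\qquad\text{for all }f\in\mathcal F,\ q\in\mathcal Q.
$$

**Proposition 6 (The price is attained).** For every $K$ and integer $t\ge2$, there are costs, a class, and a graded family with $t$ bounded derivatives, satisfying Assumptions 2 and 3, with the following property. For some $c>0$ and all large $B$, every blind policy spending at most $2B$ has, relative to the blind menu,
$$
\sup_{f,q}\big\{\mathbb E_{f,q}\|\hat f-f\|^2-2R_q^\star(B;\mathcal F)\big\}\ge cB^{-2t/(2t+K)}.
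$$

### 5.2 Learning the Optimal Mix

**Algorithm 1 (Pilot, plan and fit).** The inputs are a graded family, a scale $B$, a tolerance $\epsilon\in(0,1]$ and a radius $r>0$.

1. Buy $\lfloor\epsilon B/(c_{\mathrm F}+c_{\mathrm C})\rfloor$ labels of each resolution. Compute the pilot $(\tilde f,\tilde q)$ of Lemma 10 and set $\tilde{\mathcal F}=\mathcal F(\tilde f,r/2)$.
2. Choose $\hat a\in\mathcal A$ minimizing $R_{\tilde q}(B,a+\epsilon\mathrm F;\tilde{\mathcal F})$ to within $1/B$.
3. Run $\hat a+3\epsilon\mathrm F$ at scale $B$ on fresh items. If total spending would exceed $(1+5\epsilon)B$, stop and return $\tilde f$.
4. Return the estimator of Theorem 5 for the class $\tilde{\mathcal F}$ and the design $\hat a+2\epsilon\mathrm F$.

**Theorem 7 (Adaptation to graded rules).** Under Assumptions 2 and 3, there is a constant $C$ such that Algorithm 1 satisfies, for all $B\ge1$, $f\in\mathcal F$ and $q\in\mathcal Q$,
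$$
\mathbb E_{f,q}\|\hat f-f\|^2\le(1+\epsilon)^3R_q^\star(B;\mathcal F(f,r))+C\,\Gamma(B).
$$

Running the algorithm on rounded labels gives the main result.

**Theorem 8 (Adaptation to arbitrary rules).** Let Assumptions 2 and 3 hold for the family of perception rules, and fix any menu. There is a policy spending at most $B$ with the following property. For every perception rule $P$, every $\epsilon\in(0,1)$ and $r>0$, and all sufficiently large $B$,
$$
\mathbb E_{f,P}\|\hat f-f\|^2\le(1+\epsilon)\,R_P^\star\big((1-\epsilon)B;\mathcal F(f,r)\big)+\frac{(\log B)^{K+2}}{B}
\qquad\text{for all }f\in\mathcal F. \tag{2}
$$

The remainder is negligible whenever the oracle risk is at least $B^{-\beta}$ for some $\beta<1$. The learner then attains the oracle's exact leading behavior, whether or not a formula for it is known.

In particular, the frontier of Theorem 3 is attained without knowing $P$ if $s>d/2$ and $f_0$ is $C^1$ with derivative of rank $K$ somewhere. For small $r$, Brouwer's fixed-point theorem shows that the range of each $f\in\mathcal S_r$ contains a ball, so Assumption 3 holds. The known-rule and unknown-rule break-even boundaries then coincide.

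**Proof roadmap.** Lemma 9(b) verifies (1) when $S$ records the cell of a fine partition of $\mathcal Q$, which proves Theorem 5. Lemmas 9(a) and 10 give a pilot rule within a fixed information distance of the truth. Two applications of Theorem 1 show that a design planned for the pilot rule is nearly optimal for the true one. Lemma 11 and Theorem 1 show that rounding loses nothing to first order.

Let $\|\cdot\|_{\mathrm{Lip}}$ denote the sup norm plus the Lipschitz constant, both taken on $\mathcal Z_0$.

**Lemma 9 (Perturbing a rule).** Each graded family has a constant $C$ such that:

(a) $\Delta(q,q')\le C\|q-q'\|_{\mathrm{Lip}}$ for all $q,q'\in\mathcal Q$.

(b) Let $(z,q)\in\mathcal Z_0\times\mathcal Q$ be random and finitely supported, with $\|q-\bar q\|_\infty\le\rho$ for a fixed $\bar q\in\mathcal Q$. The information about $(z,q)$ in a label drawn from $q(z)$ differs from that in a label drawn from $\bar q(z)$ by at most $C\rho(\sqrt v+\rho)$, where $v=\mathbb E|z-\mathbb Ez|^2$.

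**Lemma 10 (Pilot).** Take a graded family satisfying Assumptions 2 and 3, and fix $\epsilon,r$. There are a finite subset of $\mathcal F\times\mathcal Q$, a constant $C$, and an estimator with values in that subset, based on $n$ labels of each resolution, such that
$$
\|\tilde f-f\|\le r/2,\qquad\Delta(\tilde q,q)\le c_0\epsilon^3
$$
with probability at least $1-Ce^{-n/C}$, for all $(f,q)$.

For $\ell\ge2$, partition $\mathbb R$ into two tails and the dyadic intervals of length $2^{-\ell}$ in $[-\ell,\ell)$. Define $P^{(\ell)}$ by first replacing the label, with probability $1/\ell$, by an independent standard normal, and then reporting a fixed point of its cell.

**Lemma 11 (Rounding).** For every perception rule, $\Delta(P,P^{(\ell)})\to0$. The set $\mathcal Q_\ell$ of all $P^{(\ell)}$ with $\sigma_0\ge1/\ell$ is a graded family of perception rules, with $\Gamma(B)\le C_\ell(\log B)^{K+1}/B$ for $B\ge2$.

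### 5.3 The Price of Non-Identifiability

**Theorem 12 (A factor of two).** Use the blind menu and perception rules, and drop Assumption 3.

(a) For every class, some blind policy spending at most $2B$ satisfies (2) with $\mathcal F$ in place of $\mathcal F(f,r)$.

(b) For every $\gamma\in(0,1/2)$, there are a class satisfying Assumption 2 and two perception rules with the following property. Every blind policy spending at most $(2-4\gamma)B$ has, for one of the two rules,
$$
\limsup_{B\to\infty}\frac{\sup_{f\in\mathcal F}\mathbb E_{f,P}\|\hat f-f\|^2}{R_P^\star(B;\mathcal F)+B^{-9/10}}=\infty.
$$

In part (b), the data reveal almost nothing until nearly $B$ has been spent on the right resolution. The learner must therefore pay for both.

## 6 Discussion and Conclusion

When the rule is identifiable, not knowing it costs a small fraction of the budget and an additive term governed by the complexity of the rule family. This holds for every learnable predictor class. The value of coarse labels can also be much larger than the linear model suggests, because one scalar can be informative in all $K$ directions.

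Several limits remain. For fixed-dimensional classes, the remainder in (2) exceeds the $1/B$ risk, so the analysis of Xu et al. is sharper in their model. For general classes our oracle is static, and we prove optimality among sequential policies only for Sobolev balls. We study risk at a given budget rather than cumulative risk. Finally, $K$ is fixed, and the small eigenvalues of $J$ may be tiny, so approaching the ceiling of Corollary 4 may require very cheap coarse labels.

## Appendix Roadmap

Appendix A.1 collects three auxiliary facts. Appendix A.2 proves Lemma 2 and Theorem 1, and A.3 proves Theorem 3. Appendices A.4–A.8 prove the results of Section 5 and do not use A.3.

## A Proof Details

We repeatedly use the following identity. If the input $z$ is random, with output laws $P_z$ and mixture $\bar P$, then for any reference law $Q$ with finite divergences,
$$
I(z;Y)=\mathbb E\,\mathrm{KL}(P_z\|Q)-\mathrm{KL}(\bar P\|Q). \tag{3}
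$$
Estimators may be projected onto $\mathcal Z$, so the loss is at most $K$. The symbol $o_r(1)$ denotes a quantity that tends to zero with $r$, uniformly in the other variables.

### A.1 Auxiliary Facts

**Lemma 13 (Finite priors suffice).** In a dominated experiment, for every bounded function $c(\theta)$,
$$
\min_{\hat f}\sup_\theta\{\mathbb E_\theta\|\hat f-f_\theta\|^2-c(\theta)\}=\sup_\Pi\{\operatorname{mmse}_\Pi-\mathbb E_\Pi c\},
$$
where $\Pi$ ranges over finitely supported priors.

*Proof.* Let $\mathbb P_0$ be a dominating probability. The $\mathcal Z$-valued estimators form a closed, bounded, convex subset of the Hilbert space $L^2(\mathbb P_0\otimes\mu;\mathbb R^K)$, which is therefore weakly compact. On this set each risk is convex. It is norm continuous by bounded convergence, and hence weakly lower semicontinuous.

The minimax theorem of Fan (1953) applies to a function that is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in the other variable. Apply it to the prior-averaged risk minus $\mathbb E_\Pi c$. ∎

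**Lemma 14 (Weak Gaussian observations).** Suppose $|U-\mathbb EU|\le1$ and let $w=\mathbb E|U-\mathbb EU|^2$. For independent standard Gaussian $\xi$,
$$
w/2-w^2\le I(U;U+\xi)\le w/2.
$$

*Proof.* Center $U$ and use (3) with $Q=\mathcal N(0,I)$. The first term is $w/2$. With $U'$ an independent copy, the second is at most
$$
\chi^2(\bar P\|Q)=\mathbb Ee^{\langle U,U'\rangle}-1\le\mathbb E\langle U,U'\rangle^2\le w^2.\qquad∎
$$

**Lemma 15 (Perception rules).** For a perception rule put $k(z,h)=\mathrm{KL}(P_{z+h}\|P_z)$. Then $k$ and $J$ are continuous, and
$$
|k(z,h)-\tfrac12h^\top J(z)h|\le C|h|^3\qquad(|h|\le\sqrt K), \tag{4}
$$
where $C$ depends only on $K$ and $\sigma_0$. If $\nu$ has mean $\bar z$ and is supported within distance $r$ of $z_0\in\mathcal Z$, then
$$
I_\nu(P)=\tfrac12\mathbb E_\nu(z-\bar z)^\top J(z_0)(z-\bar z)+o_r(1)\,v(\nu). \tag{5}
$$

*Proof.* The likelihood ratio is
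$$
1+u=\frac{dP_{z+h}}{dP_z}=\mathbb E_z\big[e^{h^\top\xi/\sigma_0-|h|^2/(2\sigma_0^2)}\,\big|\,Y\big].
$$
Let $m_z=\mathbb E_z[\xi\mid Y]/\sigma_0$. Conditional Jensen gives $\|u\|_3\le C|h|$ and $\|u-h^\top m_z\|_3\le C|h|^2$ in $L^3(P_z)$. Since $|(1+u)\log(1+u)-u-u^2/2|\le|u|^3$ for $u\ge-1$, we obtain (4).

The same representation shows that $dP_z/dP_0$ is continuous in $z$ in $P_0$-probability. It also shows that this density and its reciprocal have locally bounded moments of every order. Hence $k$ is continuous, by uniform integrability. By (4), $h^\top J(z)h$ is the uniform limit of $2k(z,th)/t^2$ as $t\downarrow0$, so $J$ is continuous.

For (5), use (3) with $Q=P_{\bar z}$ and apply (4) to the first term. The linear part of $u$ averages to zero under $\nu$. The second term is therefore at most $\|\mathbb E_\nu u\|_2^2\le Cv(\nu)^2\le Cr^2v(\nu)$. ∎

### A.2 Proof of Lemma 2 and Theorem 1

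At each item, apply Lemma 14 to $U=f_\theta(x)/\sigma$. Here $w\le K/(4\sigma^2)\le\epsilon/16$. The information rate $e$ of the stream $E$ thus satisfies
$$
\kappa_-V(\nu)\le e(\nu)\le\kappa V(\nu),\qquad\kappa_-=(1-\epsilon/8)\kappa, \tag{6}
$$
for every $\nu$.

Let $\phi(u,u',t)=I(\theta;D_u,D'_{u'},E_t)$, and let $M(u,u',t)$ be the corresponding Bayes risk. Let $\phi_S$ and $M_S$ be the same quantities conditional on $S$. By the chain rule,
$$
0\le\phi-\phi_S\le\log N. \tag{7}
$$
Both $M$ and $M_S$ are nonincreasing in each argument.

The function $\phi$ is a Poisson average of a bounded array indexed by the three sample sizes, so it is smooth. Differentiating a Poisson average gives the average first difference. By the chain rule, that difference is the conditional information in one more observation.

Consequently the three partial derivatives of $\phi$ are $\mathbb E\,i(\nu)$, $\mathbb E\,i'(\nu)$ and $\mathbb E\,e(\nu)$, where $\nu$ is the posterior. The same holds for $\phi_S$, with posteriors supported on level sets of $S$. From (1) and (6),
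$$
|\partial_1\phi_S-\partial_2\phi_S|\le\tfrac18\kappa\epsilon^2M_S+\zeta,
\qquad
\kappa_-M_S\le\partial_3\phi_S\le\kappa M_S,
\qquad
\partial_3\phi\ge\kappa_-M.
$$

Put $m=\epsilon B$ and $t_0=\epsilon^2B/7$, so that $t_0\kappa_-\ge B\kappa\epsilon^2/8$. The derivative of $\phi_S$ along either vector $(B,-B,t_0)$ or $(-B,B,t_0)$ is then at least $-B\zeta$ everywhere. Integrating along two segments gives
$$
\phi_S(B,0,t_0)\ge\phi_S(0,B,0)-B\zeta,
\qquad
\phi_S(B,0,m)\le\phi_S(0,B,m+t_0)+B\zeta.
$$
Together with (7) and monotonicity, these yield
$$
\begin{aligned}
(m-t_0)\kappa_-M(B,0,m)&\le\phi(B,0,m)-\phi(B,0,t_0)\\
&\le\phi_S(0,B,m+t_0)-\phi_S(0,B,0)+2B\zeta+\log N\\
&\le(m+t_0)\kappa M_S(0,B,0)+2B\zeta+\log N.
\end{aligned}
$$
Finally, $(m-t_0)\kappa_-\ge\frac34\epsilon B\kappa$ and
$$
\frac{(m+t_0)\kappa}{(m-t_0)\kappa_-}=\frac{1+\epsilon/7}{(1-\epsilon/7)(1-\epsilon/8)}\le1+\epsilon.
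$$
This proves Lemma 2.

For Theorem 1, fix a finite prior on $\mathcal F$. Let $D$ and $D'$ be the design $a$ under $P$ and $P'$. Their fine labels contribute equally to the rates. With $\nu_x$ the law of $f(x)$ under $\nu$,
$$
|i(\nu)-i'(\nu)|\le\int\frac{a_{\mathrm C}}{c_{\mathrm C}}\,|I_{\nu_x}(P)-I_{\nu_x}(P')|\,d\mu
\le\frac{\bar a}{c_{\mathrm C}}\Delta(P,P')V(\nu)\le\tfrac18\kappa\epsilon^2V(\nu).
$$
Apply Lemma 2 with $N=1$ and $\zeta=0$. The pair $(D_B,E_{\epsilon B})$ can be simulated from the design $a+\epsilon\mathrm F$ by randomly splitting the fine labels and adding noise. The Bayes risk of that design is therefore at most $(1+\epsilon)R_{P'}(B,a;\mathcal F)$. Lemma 13 completes the proof. ∎

### A.3 Proof of Theorem 3

**Upper bound.** Fix $\epsilon\in(0,1)$. Mixing a near-minimizer with $\mathrm F$ gives $a\in\mathcal A$ with $a_{\mathrm F}\ge\epsilon$ and $\Phi(a)\le(\Phi^\star+\epsilon)/(1-\epsilon)$. Let $D$ be this design. Let $D'$ be the unit-rate stream of uniform items with labels $f(x)+\mathcal I_a(x)^{-1/2}\xi$.

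By Lemma 14 and (5), for $\nu$ supported on $\mathcal S_r$ with mean $\bar f$, both rates equal
$$
\tfrac12\mathbb E_\nu\int(f-\bar f)^\top\mathcal I_a(f-\bar f)+o_r(1)V(\nu).
$$
Thus (1) holds with $\zeta=0$ and $N=1$ when $r$ is small.

Under $D'_B$, the statistic $B^{-1}\sum_j(Y_j-f_0(x_j))e^{-2\pi\mathrm ik\cdot x_j}$ is unbiased for $\hat h(k)$. By Campbell's formula its total variance is at most $(\Phi(a)+r^2)/B$. Multiply it by $(1-|k/N|^s)_+$ for a frequency cutoff $N$. The resulting series estimator has squared bias at most $L^2N^{-2s}$ and variance at most $(1+o(1))b_2N^d(\Phi(a)+r^2)/B$.

Optimizing the cutoff and applying Lemmas 2 and 13 gives
$$
R_P^\star((1+\epsilon)B;\mathcal S_r)\le R_P(B,a+\epsilon\mathrm F;\mathcal S_r)
\le(1+\epsilon+o(1))\,\mathsf p\Big(\frac{\Phi(a)+r^2}{B}\Big)^\alpha.
$$
Let $B\to\infty$, then $r\downarrow0$, then $\epsilon\downarrow0$.

**Lower bound: a dual certificate.** By monotonicity in $r$, we may take $r$ as small as needed. Fix $\gamma\in(0,1/2)$. The continuous convex map $a\mapsto\Phi(a+\gamma\mathrm F)$ has a minimizer $a^\circ$ on the weakly compact set $\mathcal A$. Put $G_0=\mathcal I_{a^\circ+\gamma\mathrm F}^{-1}$.

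Since $(a^\circ+\gamma\mathrm F)/(1+\gamma)\in\mathcal A$, we have $\int\operatorname{tr}G_0\ge\Phi^\star/(1+\gamma)$. First-order optimality gives, for all $a\in\mathcal A$,
$$
\int\operatorname{tr}(G_0^2\mathcal I_a)\le\int\operatorname{tr}G_0-\frac{\gamma}{c_{\mathrm F}\sigma_{\mathrm F}^2}\int\operatorname{tr}G_0^2.
$$
The fields $\mathcal I_a$ are uniformly bounded. Mollifying $G_0$ therefore gives a smooth positive definite $G$ and a number $\gamma_1>0$ with
$$
T:=\int\operatorname{tr}G\ge\frac{\Phi^\star}{1+2\gamma},
\qquad
\sup_{a\in\mathcal A}\int\operatorname{tr}(G^2\mathcal I_a)\le T-\gamma_1. \tag{8}
$$

**The prior.** Let $A=G^{1/2}$ and $b_1=\int|u|^s(1-|u|^s)_+\,du$. Define $N$ by
$$
Tb_1N^{2s+d}/B=(1-2\gamma)^2L^2.
$$
Put $\omega_k=1-|k/N|^s$ for $\gamma N\le|k|<N$, and $\omega_k=0$ otherwise. Let $g$ have $K$ independent real, centered, stationary Gaussian coordinates with Fourier variances $\tau_k=\omega_k/\{B(1-\omega_k)\}$. Set $h=Ag$.

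The Fourier coefficients of $A$ decay rapidly, and $\sum_j\|\hat A(j)\|_{\mathrm{Frob}}^2=T$. Hence
$$
\mathbb E\|h\|_s^2=\sum_{k,j}\tau_k|k+j|^{2s}\|\hat A(j)\|_{\mathrm{Frob}}^2\le\{(1-2\gamma)^2+o(1)\}L^2.
$$
This Gaussian quadratic form has largest eigenvalue $O(N^{2s}/B)=O(N^{-d})$, so its variance tends to zero. Also, $g$ is a trigonometric polynomial of degree at most $N$ with pointwise variance $O(N^{-2s})$. Thus $\|h\|_\infty=O_P(N^{-s}\sqrt{\log N})$.

Let $\|h\|_*=\max\{\|h\|_s/L,\|h\|_\infty/r\}$ and $\chi=\min\{1,(1-\|h\|_*)_+/\gamma\}$. Multiply the finite-dimensional Gaussian density of $g$ by $\chi^2$ and normalize. The normalizing constant tends to one, and $f_0+h\in\mathcal S_r$ under the resulting prior.

**Van Trees.** Fix $x\in\mathbb T^d$ and $j\le K$. Let $\mathsf k(y)=\sum_k\omega_ke^{2\pi\mathrm ik\cdot y}$. Perturb $g$ in the direction $w(y)=\mathsf k(y-x)A(x)e_j/B$, so that $h$ moves in the direction $u=Aw$.

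Let $U$ be the score of the joint law of $g$ and the data in this direction. Integration by parts gives $\mathbb E[(\hat f_j(x)-f_j(x))U]=u_j(x)$. Therefore
$$
\mathbb E(\hat f_j(x)-f_j(x))^2\ge2u_j(x)-\mathbb EU^2,
\qquad
u_j(x)=\frac{G_{jj}(x)}B\sum_k\omega_k. \tag{9}
$$
The quantity $\mathbb EU^2$ is the sum of a prior term and a data term.

For the untruncated Gaussian, the prior term is $G_{jj}(x)\sum_k\omega_k(1-\omega_k)/B$, which has order $N^d/B$. The squared directional derivative of $\chi$ is at most
$$
\|u\|_*^2/\gamma^2=O(B^{-1}+N^{2d}/B^2)=o(N^d/B).
$$
Truncation therefore increases the prior term by at most a factor $1+o(1)$, uniformly in $x$.

The policy's decision probabilities do not involve $f$, so the data score is a sum of martingale differences. The data term is thus at most $B\int u^\top(\mathcal I_a+o_r(1)I)u$, where $a\in\mathcal A$ is the prior average of the spending density.

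Each Fourier coefficient of $\mathsf k^2/\sum_k\omega_k^2$ is bounded by one and tends to one. Since $G$ is smooth,
$$
\int\mathsf k(y-x)^2G(x)\,dx=(G(y)+o(1))\sum_k\omega_k^2
$$
uniformly in $y$. After summing over $j$ and integrating over $x$, the data term is at most
$$
\frac1B\sum_k\omega_k^2\Big\{\int\operatorname{tr}(G^2\mathcal I_a)+o_r(1)+o(1)\Big\}\le\frac TB\sum_k\omega_k^2,
$$
by (8), for small $r$ and large $B$.

Summing and integrating (9), the Bayes risk is at least $(1-o(1))(T/B)\sum_k\omega_k$. Now $\sum_k\omega_k\ge(b_1+b_2-O(\gamma^d)-o(1))N^d$, and
$$
\frac TB(b_1+b_2)N^d=(1-2\gamma)^2L^2N^{-2s}+\frac TBb_2N^d\ge(1-2\gamma)^2\,\mathsf p\,(T/B)^\alpha.
$$
Let $B\to\infty$ and then $\gamma\downarrow0$. ∎

### A.4 Proof of Lemma 9 and Theorem 5

By compactness, the members of $\mathcal Q$ are uniformly Lipschitz and their entries are bounded below by a positive constant.

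A label drawn from a random probability vector $p$ carries information $\mathbb E\Psi(p)-\Psi(\mathbb Ep)$, where $\Psi(p)=\sum_yp_y\log p_y$. Given two such vectors $p,p'$ with entries bounded below, put $b=p'-p$ and $p_t=p+tb$. The derivative of the information in $t$ is
$$
\mathbb E\langle w_t,b\rangle,\qquad w_t=\log p_t-\log\mathbb Ep_t.
$$
Write $\operatorname{sd}(p)^2=\mathbb E|p-\mathbb Ep|^2$. First- and second-order Taylor bounds for the logarithm give
$$
\|w_t\|_2\le C\operatorname{sd}(p_t),\qquad|\mathbb Ew_t|\le C\operatorname{sd}(p_t)^2.
$$

For part (a), take $p=q(z)$, $p'=q'(z)$ and $\delta=\|q-q'\|_{\mathrm{Lip}}$. Expressing variances through independent copies gives $\operatorname{sd}(p_t)\le C\sqrt v$ and $\operatorname{sd}(b)\le\delta\sqrt v$. Hence
$$
|\mathbb E\langle w_t,b\rangle|\le\|w_t\|_2\operatorname{sd}(b)+|\mathbb Ew_t|\,|\mathbb Eb|\le C\delta v.
$$
For part (b), take $p=\bar q(z)$ and $p'=q(z)$. Then $|b|\le\rho$ and $\operatorname{sd}(p_t)\le C\sqrt v+\rho$, so Cauchy–Schwarz bounds the derivative by $C\rho(\sqrt v+\rho)$. Integrating over $t\in[0,1]$ proves Lemma 9.

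For Theorem 5, choose $\rho$ attaining $\Gamma(B)$ within a factor of two. Partition $\mathcal Q$ into $N(\rho)$ cells of diameter at most $\rho$. In each cell choose a rule $\bar q$ that minimizes $R_q(B,a;\mathcal F)$ over the cell to within $1/B$.

Fix a finite prior on $\theta=(f,q)$, under which $f$ and $q$ may be dependent. Let $S$ be the cell of $q$. Let $D$ be the design $a$ under $q$, and $D'$ the same design under $\bar q_S$. For $\nu$ supported on one cell, Lemma 9(b) and Jensen's inequality give
$$
|i(\nu)-i'(\nu)|\le C\rho\big(\sqrt{V(\nu)}+\rho\big)\le\tfrac18\kappa\epsilon^2V(\nu)+C_\epsilon\rho^2.
$$
Given $S$, the stream $D'$ has a known rule. Hence
$$
\operatorname{mmse}(D'_B,S)\le\mathbb E\,R_{\bar q_S}(B,a;\mathcal F)\le\mathbb E\,R_q(B,a;\mathcal F)+1/B.
$$
By Lemma 2, the Bayes risk of the design $a+\epsilon\mathrm F$ is at most $(1+\epsilon)\mathbb E\,R_q(B,a;\mathcal F)+C\Gamma(B)$. Apply Lemma 13 with $c(f,q)=(1+\epsilon)R_q(B,a;\mathcal F)$. ∎

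### A.5 Proof of Proposition 6

Take $\mu$ uniform on $[0,1]^K$ and $c_{\mathrm F}=\sigma_{\mathrm F}=1$. Let $h$ range over the scalar functions in a small closed ball of $W^{t,\infty}$ that vanish on the boundary. Then $f_h(x)=x+h(x)e_1$ is a diffeomorphism of the cube. Let $g_h$ be the first coordinate of its inverse, and let $q_h(z)$ be Bernoulli with mean $1/4+g_h(z)/2$.

The sets $\mathcal F=\{f_h\}$ and $\mathcal Q=\{q_h\}$ are compact in $C^1$ and bounded in $W^{t,\infty}$. Assumption 3 holds because each $f_h$ is continuous and onto.

Put $\beta=2t/(2t+K)$. The minimax squared $L^2$ risk for regression over such a ball from $n$ observations has order $n^{-\beta}$ (Stone, 1982).

At the pairs $(f_h,q_h)$, the coarse label has mean $1/4+x_1/2$ for every $h$. It carries no information about $h$. A policy with at most $2B$ fine labels therefore has worst-case risk at least $c_1B^{-\beta}$, where $c_1$ does not depend on $c_{\mathrm C}$.

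An oracle that knows the rule $q_{h'}$ can buy only coarse labels and estimate $g_{h'}\circ f_h$, which has $t$ bounded derivatives. This function determines $h(x)$ by a uniformly Lipschitz inversion. Thus $R_q^\star(B;\mathcal F)\le C_1(B/c_{\mathrm C})^{-\beta}$ for all $q\in\mathcal Q$. Choose $c_{\mathrm C}$ so that $2C_1c_{\mathrm C}^\beta\le c_1/2$. ∎

### A.6 Proof of Lemma 10 and Theorem 7

The set $\mathcal F\times\mathcal Q$ is compact in $L^2\times C^1$. Let $\mathsf P_\theta$ be the joint law of one fine-labeled item and one independent coarse-labeled item. It is continuous in $\theta=(f,q)$ in total variation.

If $\mathsf P_\theta=\mathsf P_{\theta'}$, then $f=f'$ almost everywhere, and $q=q'$ on $\mathcal Z_0$ by Assumption 3. So the continuous function $\|f-f'\|+\|q-q'\|_{\mathrm{Lip}}$ vanishes wherever the total variation distance does. By compactness and Lemma 9(a), there is $t>0$ such that
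$$
\mathrm{TV}(\mathsf P_\theta,\mathsf P_{\theta'})\le t
\quad\Longrightarrow\quad
\|f-f'\|\le r/2,\quad\Delta(q,q')\le c_0\epsilon^3.
$$

We use the minimum-distance estimator of Devroye and Lugosi (2001). Take a finite $t/6$-net in total variation. For each pair of net points, fix an event attaining their distance. Select the net point whose probabilities on these events are uniformly closest to the empirical ones.

Let $\delta_n$ be the largest empirical error on these finitely many events. By the triangle inequality, the selected law is within $t/2+2\delta_n$ of the truth. Hoeffding's inequality gives $\delta_n\le t/4$ with probability at least $1-Ce^{-n/C}$. This proves Lemma 10.

For Theorem 7, condition on a successful pilot and ignore the spending cap. Then $f\in\tilde{\mathcal F}\subseteq\mathcal F(f,r)$. For any $a\in\mathcal A$,
$$
\begin{aligned}
\mathbb E[\|\hat f-f\|^2\mid\text{pilot}]
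&\le(1+\epsilon)R_q(B,\hat a+2\epsilon\mathrm F;\tilde{\mathcal F})+C\Gamma(B)&&\text{(Theorem 5)}\\
&\le(1+\epsilon)^2R_{\tilde q}(B,\hat a+\epsilon\mathrm F;\tilde{\mathcal F})+C\Gamma(B)&&\text{(Theorem 1)}\\
&\le(1+\epsilon)^2R_{\tilde q}(B,a+\epsilon\mathrm F;\tilde{\mathcal F})+C'\Gamma(B)&&\text{(choice of }\hat a)\\
&\le(1+\epsilon)^3R_q(B,a;\mathcal F(f,r))+C'\Gamma(B)&&\text{(Theorem 1).}
\end{aligned}
$$
Take the infimum over $a$.

The second stage has expected cost at most $(1+3\epsilon)B$ and is allowed at least $(1+4\epsilon)B$. By Poisson tail bounds and Lemma 10, the probability that the cap is reached or the pilot fails is at most $Ce^{-B/C}$. The loss is bounded and $\Gamma(B)\ge(\log2)/B$, so this contribution is absorbed. ∎

### A.7 Proof of Lemma 11 and Theorem 8

**Information lost by rounding.** The rule $P^{(\ell)}$ is a perception rule with the same $\sigma_0$ as $P$. Let $k_\ell$ be its divergence function, and put $g_\ell=k-k_\ell$. Apply (3) to both rules, with reference laws taken at the mean $\bar z$ of $\nu$. Data processing gives
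$$
0\le I_\nu(P)-I_\nu(P^{(\ell)})\le\mathbb E_\nu\,g_\ell(\bar z,z-\bar z). \tag{10}
$$

A label from $P^{(\ell)}$ can be simulated from a label from $P^{(\ell+1)}$, and $P_z^{(\ell)}\to P_z$ weakly. Data processing and lower semicontinuity of KL give $g_\ell\downarrow0$. By Dini's theorem, the maximum $\eta_\ell$ of $g_\ell$ over $z\in\mathcal Z$ and $|h|\le\sqrt K$ tends to zero.

Fix $t\in(0,1)$. For $|h|\ge t$ we have $g_\ell(z,h)/|h|^2\le\eta_\ell/t^2$. For $0<|h|\le t$, (4) shows that this ratio is within $2Ct$ of a quantity depending only on $z$ and the direction of $h$. Comparing $h$ with $th/|h|$ bounds the ratio by $\eta_\ell/t^2+4Ct$. By (10),
$$
\Delta(P,P^{(\ell)})\le\eta_\ell/t^2+4Ct.
$$
Let $\ell\to\infty$ and then $t\downarrow0$.

**Entropy.** Perception noise beyond $1/\ell$ can be absorbed into the kernel $Q$. So $\mathcal Q_\ell$ consists exactly of the maps
$$
z\mapsto(1-1/\ell)\,\mathbb E\,u(z+\xi/\ell)+\pi/\ell,
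$$
where $u$ is any measurable map into the simplex and $\pi$ lists the positive normal probabilities of the cells.

By the Hermite formula and Cauchy–Schwarz, the $j$th derivative of each coordinate in any unit direction is at most $\ell^j\sqrt{j!}$. Weak-* compactness of the set of maps $u$ and the Arzelà–Ascoli theorem give compactness in $C^1$.

For $\rho\le1/2$, the Taylor polynomial at the origin of degree $O_\ell(\log(1/\rho))$ has error at most $\rho/4$ on $\mathcal Z$. It has $O_\ell(\log^K(1/\rho))$ coefficients, and each needs $O_\ell(\log(1/\rho))$ bits. Thus $\log N(\rho)\le C_\ell\log^{K+1}(1/\rho)$. Taking $\rho=1/B$ proves Lemma 11.

**The policy.** Round the coarse labels at level $\ell$. Run Algorithm 1 for $\mathcal Q_\ell$ with tolerance and radius $1/\ell$, at scale $B_\ell=B/(1+5/\ell)$. This spends at most $B$. Assumption 3 passes to the subfamily $\mathcal Q_\ell$. Once $1/\ell\le\min\{\sigma_0,r\}$, Theorem 7 bounds the risk by
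$$
(1+1/\ell)^3R^\star_{P^{(\ell)}}(B_\ell;\mathcal F(f,r))+C'_\ell(\log B)^{K+1}/B,
$$
where $C'_\ell$ does not depend on $P$ or $f$. Let $\ell=\ell(B)\to\infty$ so slowly that $C'_\ell\le\log B$ for large $B$.

Fix $P$ and $\epsilon$, and put $B'=(1-\epsilon)B$. For large $B$, Lemma 11 gives $\Delta(P,P^{(\ell)})\le c_0(\epsilon/2)^3$. By Theorem 1, for every $a\in\mathcal A$ and every subclass $\mathcal F'$,
$$
R_{P^{(\ell)}}(B',a+\tfrac\epsilon2\mathrm F;\mathcal F')\le(1+\tfrac\epsilon2)R_P(B',a;\mathcal F').
$$
By convexity, the design on the left is a member of $\mathcal A$ run at scale $(1+\epsilon/2)B'$. This scale is at most $B_\ell$ for large $B$. Hence
$$
R^\star_{P^{(\ell)}}(B_\ell;\mathcal F')\le(1+\tfrac\epsilon2)R_P^\star(B';\mathcal F'), \tag{11}
$$
and (2) follows. ∎

### A.8 Proof of Theorem 12

**Part (a).** The design $(1,1)$ contains every blind design. Apply Theorem 5 to it, with family $\mathcal Q_\ell$, tolerance $1/\ell$ and scale $B_\ell$. The expected cost is $(2+1/\ell)B_\ell<2B$, so capping it at $2B$ adds at most $C_\ell e^{-B/C_\ell}$ to the risk. Choose $\ell(B)$ as in A.7 and apply (11).

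**Part (b): construction.** Take $K=1$ and $c_{\mathrm F}=c_{\mathrm C}=\sigma_{\mathrm F}=1$, and put $\lambda=4/\gamma$. The two rules are
$$
P_z^0=\mathcal N(\tfrac12,1/\lambda),\qquad P_z^1=\mathcal N(z,1/\lambda).
$$
Let $\mu$ be uniform on $\{\pm1\}^{\mathbb N}$. Choose rapidly increasing integers $B_n$, with $B_1\ge8$ and $B_{n+1}\ge B_n^2$.

Level $n$ of the class has two groups, indexed by $i\in\{0,1\}$. With $B=B_n$, group $i$ contains $N_i$ functions $f_j(x)=\frac12+t_ix_j$, where
$$
t_0=B^{-1/3},\qquad t_1=B^{-2/5},\qquad N_i=\big\lceil\exp\{(1-\gamma)\lambda^iBt_i^2/2\}\big\rceil.
$$
Every function uses its own coordinate $j$. The class $\mathcal F$ consists of all levels together with the constant $\frac12$. It is compact, since the levels are finite and the amplitudes tend to zero.

**The oracle.** We claim that $R^\star_{P^i}(B_n;\mathcal F)=o(t_i^2)$. The oracle buys only fine labels if $i=0$ and only coarse labels if $i=1$. Its noise variance is $\lambda^{-i}$. Except with exponentially small probability, it receives $m\ge(1-\gamma/8)B$ labels.

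The sample mean of $x_j(Y-\frac12)$ is unbiased for the coefficient of $x_j$. It is sub-Gaussian with variance proxy $(\lambda^{-i}+t^2)/m$, where $t$ is the true amplitude. The oracle scans the functions in order of decreasing amplitude, through group $i$ of level $n$. It returns the first whose sample mean exceeds $1-\gamma/8$ times its amplitude, and returns $\frac12$ if none does.

If $B_n$ is chosen large enough, all tests on earlier levels are correct with probability at least $1-1/B$. This settles targets in those levels.

For any other target, $t=o(1)$. The probability of a false pass in group $i'\le i$ of level $n$ is then at most
$$
N_{i'}\exp\{-(1-o(1))(1-\gamma/8)^3\lambda^iBt_{i'}^2/2\}\le e^{-cB^{1/5}}.
$$
A scanned target fails its own test with probability at most $e^{-cB^{1/5}}$. An unscanned target has squared amplitude $o(t_i^2)$. This proves the claim.

**The learner.** When $f\equiv\frac12$, the two rules give the same law $\mathbb P_0$. A policy spending at most $(2-4\gamma)B$ buys at most $(1-2\gamma)B$ labels of at least one resolution. So for some resolution $i$, with $0$ denoting fine and $1$ coarse, the event $H$ that it buys at most this many has $\mathbb P_0(H)\ge\frac12$.

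Use the rule $P^i$ and the uniform prior on group $i$ of level $n$. Write $t=t_i$ and $N=N_i$.

A blind policy reads from two i.i.d. lists of labeled items. Consider the fixed sample formed by the first $\lfloor(1-2\gamma)B\rfloor$ entries of list $i$, the first $2B$ entries of the other list, and the policy's internal randomness. This sample determines $H$, and on $H$ it determines $\hat f$.

Let $v_l$ be the noise variances of the labels in this sample that depend on $f$. For either value of $i$, their total precision satisfies
$$
p=\sum_lv_l^{-1}\le(1-3\gamma/2)\lambda^iB.
$$
Let $\mathbb P_j$ be the law of the sample under $f_j$, and let $W_j=d\mathbb P_j/d\mathbb P_0$. Under $\mathbb P_j$, $\log W_j$ is normal with variance $pt^2$ and mean $pt^2/2\le(1-\gamma/2)\log N$. Hence $\tilde W_j=W_j\mathbf 1\{W_j\le N^{1-\gamma/4}\}$ satisfies $\mathbb E_0\tilde W_j\to1$.

For $j\ne j'$ we have $\mathbb E_0W_jW_{j'}=\prod_l\cosh(t^2/v_l)\to1$, because $Bt^4\to0$. Therefore
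$$
\mathbb E_0\Big(\frac1N\sum_j\tilde W_j\Big)^2\le N^{-\gamma/4}+1+o(1).
$$
It follows that $N^{-1}\sum_j\mathbb P_j$ is within $o(1)$ of $\mathbb P_0$ in total variation. In particular, it gives $H$ probability at least $\frac12-o(1)$.

The events $H_j=H\cap\{\|\hat f-f_j\|<t/2\}$ are disjoint, so
$$
\frac1N\sum_j\mathbb P_j(H_j)\le o(1)+N^{-\gamma/4}\sum_j\mathbb P_0(H_j)=o(1).
$$
The Bayes risk is thus at least $(\frac18-o(1))t_i^2$, and $t_i^2\ge B^{-4/5}$. One value of $i$ occurs for infinitely many $n$. For that rule, the ratio in part (b) is unbounded. ∎
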